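# Evolutionary Dynamics Can Be Arbitrarily Complex in Discounted Mean Field Games Without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedroso, Agazzi, Heemels and Salazar introduced evolutionary dynamics for finite-state mean field games in which policies are compared by their discounted payoffs from a player's current state. We ask what these dynamics do when rewards are independent of the population, so that everyone faces the same irreducible Markov decision problem. Pairwise comparison then always converges to optimal play. The other two standard families can be arbitrarily complex. Given a smooth vector field pointing into a ball of any dimension, we build decision problems in which they follow an arbitrarily good $C^k$ approximation of that field, for all time and from an open set of initial conditions. For the Brown–von Neumann–Nash protocol and similar excess payoff protocols, this happens with all policies present, although each state offers only a free action and a costly one. For imitation with rates determined by the two payoffs compared, it happens among populations using just two policies, one of which is better from every state except one. Without that exceptional state, imitation converges.

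## I. Introduction

Evolutionary game theory describes large populations whose members revise their choices by simple rules. The resulting dynamics may cycle or be chaotic, and the usual cause is strategic feedback: revisions change payoffs, which prompt further revisions. When the payoffs of a static game are constant, imitative, excess payoff and pairwise comparison dynamics all raise the mean payoff whenever they move [2, Ch. 5]. Improvement in such decision problems is a classical justification for proportional imitation [3].

Pedroso et al. [1] extend these three families to players who move through individual states and discount their rewards. They define the mixed stationary Nash equilibrium (MSNE), relate it to rest points, and give conditions for the local stability of strict MSNE. In their model, a revising player evaluates policies from the state they currently occupy. Players in different states may therefore rank two policies differently.

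> What can these dynamics do when there is no interaction in rewards? With average payoffs, all states agree on the payoff of a policy, and the mean payoff again rules out cycles. With discounted payoffs, disagreement between states is enough to produce limit cycles and chaos.

The closest earlier observation is a numerical example, reported in [1], of an excess payoff rest point that is not an MSNE. Smale [4] proved universality for competing species, and Andrade, Frongillo and Piliouras [5] for the replicator dynamics of matrix games. Both encode the target system in population-dependent payoffs, which are unavailable here. In population genetics, opposing selection in different places can maintain several types [6], as can dormancy [7]. A periodic orbit also occurs in a different model, of coarse learning in decision problems [8].

This paper makes three contributions. First, it shows that imitation between two policies with constant payoffs can approximate any inward-pointing smooth flow, even if only one state disagrees with the others about which policy is better. This is sharp, since unanimity forces convergence. Second, it proves the same universality for a class of excess payoff protocols, from an open set of fully mixed populations, in problems whose unique MSNE is strict. Third, it gives an explicit six-state problem in which imitation between two policies almost never converges.

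The proofs borrow three ideas: realizing vector fields on invariant manifolds [9], feeding a static network into leaky variables [10], and extracting polynomials from a nonlinearity by finite differences [11]. The new step is to build the required networks from state transitions and policy revisions alone.

### A. Notation

We write $[d]=\{1,\dots,d\}$ and $h(X,Y)=XY/(X+Y)$. Smooth means $C^\infty$, and an integer $k\ge1$ is fixed throughout. Vector inequalities are entrywise, and $\operatorname{int}$ denotes relative interior. A matrix is Hurwitz if all its eigenvalues have negative real part.

## II. Model

### A. Decision Problems

A *decision problem* is a one-class game of [1] with population-independent rewards.

- *States and actions:* There is a finite state set $\mathcal S$, with finitely many actions per state. A player acts at rate $R_{\mathrm d}>0$.
- *Transitions and rewards:* Action $a$ in state $s$ earns $r(s,a)$ and leads to $s'$ with probability $\phi(s'|s,a)$.
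- *Policies:* $\mathcal U$ is the set of deterministic policies. For $u\in\mathcal U$, put $P_u(s,s')=\phi(s'|s,u(s))$, $Q_u=R_{\mathrm d}(P_u-I)$ and $r_u(s)=r(s,u(s))$.
- *Payoffs:* For a discount factor $\beta\in(0,1)$, the payoff $F_u^s$ of $u$ from $s$ is the $s$-th entry of
$$F_u=(I-\beta P_u)^{-1}r_u. \tag{1}$$

In (1) the first action is taken in the starting state, as in the finite-population payoff of [1]. A common factor $\beta$ is dropped. We keep the irreducibility assumption of [1] throughout.

**Assumption 1.** Every $P_u$ is irreducible.

A state-policy distribution $\mu$ is an MSNE if each $\mu[\cdot,u]$ is stationary for $P_u$, and $\mu[s,u]>0$ only when $u$ maximizes the payoff from $s$.

### B. Evolutionary Dynamics

Let $\mathcal X$ be the set of distributions on $\mathcal S\times\mathcal U$, and put $m_s=\sum_u\mu[s,u]$. The mean dynamic of [1] is
$$\dot\mu[s,u]=\sum_{s'}\mu[s',u]Q_u(s',s)+\sum_v\big(\mu[s,v]\rho^s_{vu}-\mu[s,u]\rho^s_{uv}\big), \tag{2}$$
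where $\rho^s_{uv}$ is the rate of switching from $u$ to $v$ in state $s$. The revision clock rate of [1] cancels from (2). It only needs to bound the total switch rates, and we take it large enough.

**Definition 1 (Pairwise comparison).** The rate $\rho^s_{uv}$ depends only on the payoffs from $s$. It is positive if $F^s_v>F^s_u$ and zero otherwise.

**Definition 2 (Simple imitative).** The rate is $\rho^s_{uv}=\varphi(F_u^s,F_v^s)\,\mu[s,v]/m_s$. Here $\varphi\ge0$ is Lipschitz, and the net rate $\psi(F,F')=\varphi(F,F')-\varphi(F',F)$ is strictly increasing in $F'$.

**Definition 3 (Regular excess payoff).** The rate is $\rho^s_{uv}=\tau(F^s_v-\bar F^s)$, where $\bar F^s=\sum_w\mu[s,w]F^s_w/m_s$. The function $\tau$ is Lipschitz, zero on $(-\infty,0]$ and positive on $(0,\infty)$. It is smooth on $[0,\infty)$, with right derivative $\tau'(0)>0$.

Revision terms vanish when $m_s=0$. Definitions 2 and 3 describe subfamilies of those in [1]. They include proportional imitation, $\varphi(F,F')=\max(F'-F,0)$, and the Brown–von Neumann–Nash protocol, $\tau(F)=\max(F,0)$.

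For $\mathcal M\subseteq\mathcal U$, let $\mathcal X_{\mathcal M}$ be the set of distributions using only policies in $\mathcal M$. Imitation leaves this face invariant. Faces are natural here, because $N$ players carry at most $N$ of the exponentially many policies.

## III. Convergence to the Best Policy

We first record when the dynamics behave as in static decision problems. The proof follows the mass on the best policies, as do the proofs of [1, Theorems 4 and 5].

**Theorem 1.** *Consider a decision problem satisfying Assumption 1.*

*(i) Under a pairwise comparison protocol, every solution of (2) converges to an MSNE.*

*(ii) Under a simple imitative protocol, let $\mathcal M$ be the set of policies initially present. Suppose that*
$$\mathcal M^\star=\{u\in\mathcal M: F_u\ge F_v\ \text{ for all } v\in\mathcal M\}$$
*is nonempty. Then the solution converges to a rest point in $\mathcal X_{\mathcal M^\star}$.*

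*Proof.* See Appendix A. ∎

Some policy in $\mathcal U$ is optimal from every state [12, Sec. 6.2]. Hence imitation converges to an MSNE from every point of $\operatorname{int}\mathcal X$.

## IV. Emulation of Arbitrary Dynamics

### A. Definition of Emulation

For $x\in\mathbb R^d$, put $x_0=1-\sum_{i\in[d]}x_i$. Let $B$ be a closed ball in the open simplex $\{x: x_0,\dots,x_d>0\}$. A *target* is a smooth vector field $f$ on $\mathbb R^d$ that points strictly into $B$ along $\partial B$. Any other ball can be moved into the simplex by an affine change of variables.

**Definition 4.** The dynamics (2) *$\delta$-emulate $f$ on $\mathcal X_{\mathcal M}$* if there exist

- disjoint sets of states $\mathcal S_1,\dots,\mathcal S_d$, with masses $x_i(t)=\sum_{s\in\mathcal S_i}m_s(t)$,
- a vector field $\tilde f$ pointing strictly into $B$, with $\|\tilde f-f\|_{C^k(B)}<\delta$,
- an open set $W\subseteq\operatorname{int}\mathcal X_{\mathcal M}$ and a continuous surjection $\pi:W\to\operatorname{int}B$,

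and constants $\omega,c,C>0$, such that every solution with $\mu(0)\in W$ satisfies
$$\|x(t)-\tilde x(\omega t)\|\le Ce^{-ct}\qquad\text{for all }t\ge0 .$$
Here $\tilde x$ solves $\dot{\tilde x}=\tilde f(\tilde x)$ with $\tilde x(0)=\pi(\mu(0))$.

Thus every orbit of $\tilde f$ in $\operatorname{int}B$ is followed forever, with vanishing error. The motion is visible in the state distribution alone.

### B. Imitative Protocols

**Theorem 2.** *Fix $\beta$, $R_{\mathrm d}$, a simple imitative protocol, and numbers $A>A'$ and $D<D'$ with $2\psi(A',A)<R_{\mathrm d}$. For every target $f$ and every $\delta>0$, there is a decision problem with two actions per state and positive transition probabilities that has two policies $u,v$ such that:*

*(i) $(F^s_u,F^s_v)=(A,A')$ at every state but one, where $(F^s_u,F^s_v)=(D,D')$;*

*(ii) the dynamics $\delta$-emulate $f$ on $\mathcal X_{\{u,v\}}$.*

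*Proof.* See Appendices B and C. ∎

> The payoffs are fixed before the target is chosen, and the advantage $D'-D$ of $v$ at the exceptional state may be arbitrarily small. If it is zero, then $u$ takes over whenever it is present, by Theorem 1.

### C. Excess Payoff Protocols

For imitation, Theorem 1 confines such behavior to the boundary of $\mathcal X$. Excess payoff protocols exhibit it with every policy present.

**Theorem 3.** *Fix $\beta$, $R_{\mathrm d}$ and a regular excess payoff protocol. For every target $f$ and every $\delta>0$, there is a decision problem with actions $+$ and $-$ in each state and positive transition probabilities such that:*

*(i) $r(s,+)=0>r(s,-)$ for all $s$;*

*(ii) the dynamics $\delta$-emulate $f$ on $\mathcal X=\mathcal X_{\mathcal U}$.*

*Proof.* See Appendices B and D. ∎

Here always playing $+$ earns zero, and every other policy earns strictly less from every state. The MSNE is therefore unique and strict, and it is locally asymptotically stable by [1, Theorem 6].

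> The mechanism is forgetting. When states change slowly, a policy beats the local average as soon as it plays $+$ in the current state. A revision then repairs one entry of a player's policy and randomizes all the others.

### D. Cycles and Chaos

**Corollary 1.** *Let $\Lambda$ be a hyperbolic attractor of a smooth vector field on $\mathbb R^d$, such as a hyperbolic stable limit cycle or a suspended solenoid. In the setting of Theorem 2 or 3, the problem can be chosen so that $\tilde f$ has a hyperbolic attractor $\tilde\Lambda$ orbit equivalent to $\Lambda$. From a nonempty open subset of $\mathcal X_{\{u,v\}}$ or $\mathcal X$, respectively, $x(t)$ converges to $\tilde\Lambda$. Every orbit in $\tilde\Lambda$ is followed by some solution.*

*Proof.* Move $\Lambda$ into $\operatorname{int}B$, and modify the field away from $\Lambda$ to obtain a target. For small $\delta$, structural stability of hyperbolic attractors [13, Ch. 18] gives $\tilde\Lambda$. Take the preimage of its basin under $\pi$. ∎

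## V. Illustrative Example

The general constructions use many states, but six are enough for nonconvergence. Arrange six states in a ring and let $R_{\mathrm d}>4$. A *quick* action earns $\bar r>0$ and advances the player at rate $4$. A *slow* action earns nothing and advances the player at rate $b\in(0,4)$.

Policy $u$ is quick exactly at the odd states, and $v$ exactly at the even states. By (1), the policy that is quick at the current state leads by
$$\frac{\bar r}{1-\beta+\beta(4+b)/R_{\mathrm d}} .$$
Choose $\bar r$ so that this equals $5$. Let $X_s$ and $Y_s$ be the masses of quick and slow players in state $s\in\mathbb Z_6$. Under proportional imitation, the dynamics on $\mathcal X_{\{u,v\}}$ are
$$\dot X_s=bY_{s-1}-4X_s+5h(X_s,Y_s),\qquad \dot Y_s=4X_{s-1}-bY_s-5h(X_s,Y_s). \tag{3}$$

**Proposition 1.** *For all sufficiently small $b>0$, the initial conditions from which (3) converges form a Lebesgue-null subset of $\mathcal X_{\{u,v\}}$.*

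*Proof.* See Appendix E. ∎

## VI. Conclusion

The three protocol families of [1] separate even when players do not affect each other's rewards. Pairwise comparison solves every irreducible decision problem. Simple imitation selects a policy that is best from all states among those present, when there is one, but a single exceptional state permits arbitrary dynamics. Regular excess payoff protocols permit arbitrary dynamics even when the optimal policy is present.

The constructions are local and use slowly changing states, and their size depends on the target and the accuracy. The least number of states needed for chaos remains open. So does the case of excess payoff rates with $\tau'(0)=0$.

## Appendix

### A. Proof of Theorem 1

(i) The switch rates are constant, so (2) is the forward equation of a Markov chain on $\mathcal S\times\mathcal U$. Nobody leaves a policy that is optimal from every state. A player using any other policy can reach a state from which it is suboptimal, and there switches to an optimal policy at a positive rate. The closed classes are thus the sets $\mathcal S\times\{u\}$ with $u$ optimal. Every solution converges to a mixture of their stationary laws, which is an MSNE.

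(ii) The revision term of $\mu[s,u]$ is
$$\mu[s,u]\sum_v\psi(F^s_v,F^s_u)\,\mu[s,v]/m_s,$$
and the sum is bounded in absolute value by a constant $L$. Put $n_u=\sum_s\mu[s,u]$. For $t\ge1$,
$$\mu[\cdot,u](t)\ge e^{-L}\mu[\cdot,u](t-1)\,e^{Q_u},\qquad n_u(t)\le e^Ln_u(t-1).$$
Since $e^{Q_u}$ has positive entries, $\mu[s,u](t)\ge c\,n_u(t)$ for some $c>0$.

Let $\sigma=\sum_{u\in\mathcal M^\star}n_u$. Net exchanges within $\mathcal M^\star$ vanish. Every other policy in $\mathcal M$ is weakly worse from all states and strictly worse from some state. Hence $\dot\sigma\ge c'\sigma(1-\sigma)$ for $t\ge1$ and some $c'>0$, so $1-\sigma$ decays exponentially.

All revision terms are $O(1-\sigma)$ and therefore integrable. Each $\mu[\cdot,u]$ thus converges to a multiple of the stationary law of $P_u$, and the multiple is zero outside $\mathcal M^\star$. ∎

### B. Common Construction for Theorems 2 and 3

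We approximate $f$ by a network of flows, and then give conditions under which a decision problem implements the network. We may assume that every field within $\delta$ of $f$ points strictly into $B$.

**1) Circuits.** A *response* is a smooth positive function $T(p,q)$, homogeneous of degree one, on an open cone in $(0,\infty)^2$. A family $\mathcal T$ of responses is *rich* if there are $\theta,\kappa>0$, $\gamma>1$ and $\alpha\ge0$ such that:

- **(R1)** On each compact subset of $\{0<\theta p<q\}$, both $\kappa(q-\theta p)$ and $\gamma p+\alpha q$ are $C^k$ limits of members of $\mathcal T$.
- **(R2)** Some member satisfies $\partial_p^2T\ne0$ at some point.

Let $\Xi\subset(0,\infty)^d$ be a compact box. A *circuit* is a finite list of functions on $\Xi$, called signals, together with an output. The first $d$ signals are the coordinates $\xi_1,\dots,\xi_d$. Each later signal has the form $T_g(p_g,q_g)$, where $T_g\in\mathcal T$, $q_g>0$ is constant, and $p_g$ is a nonnegative linear combination of earlier signals. The pair $(p_g,q_g)$ must stay in the domain of $T_g$.

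The output is a nonnegative linear combination of signals. Each signal may be used with total weight at most one, summed over all $p_g$ and the output.

**Lemma 1.** *If $\mathcal T$ is rich, every positive smooth function on $\Xi$ is a $C^k$ limit of circuit outputs.*

*Proof.* Let $\mathcal P$ be the set of positive smooth functions that are such limits. It contains the $\xi_j$ and is closed under multiplication by numbers in $(0,1]$.

Halving all $q_g$ and all weights on the $\xi_j$ halves the output of a circuit, by homogeneity. Two halved circuits can run side by side, so $\mathcal P$ is closed under averaging.

Let $\Phi\in\mathcal P$. Appending a signal shows that $T(\Phi,q)\in\mathcal P$ whenever it is defined. By (R1),
$$\gamma\Phi+\alpha q\in\mathcal P\quad\text{and}\quad\kappa(q-\theta\Phi)\in\mathcal P\qquad\text{if }q>\theta\max\Phi .$$
Given $\lambda>0$, iterate the first operation and scale down. This gives $\lambda\Phi/(\kappa\theta)+C_0\in\mathcal P$ for some $C_0\ge0$. The second operation, with $q=\theta C_0+C/\kappa$, then gives
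$$C-\lambda\Phi\in\mathcal P\qquad\text{whenever }C>\lambda\max\Phi .$$

Applying this twice yields $\lambda\Phi=\lambda C-\lambda(C-\Phi)\in\mathcal P$. So $\mathcal P$ is closed under positive multiples and sums, and it contains the positive constants. It also contains every positive difference of its members, because $\Phi-\Psi=C-((C-\Phi)+\Psi)$.

Take $T$ and a point $(p,q)$ as in (R2). As $t\to0$,
$$\frac{T(p+t\Phi,q)+T(p-t\Phi,q)-2T(p,q)}{t^2\,\partial_p^2T(p,q)}\longrightarrow\Phi^2\quad\text{in }C^k .$$
For small $t$ the left side is a positive difference of members of $\mathcal P$, so $\Phi^2\in\mathcal P$. Products follow from $2\Phi\Psi=(\Phi+\Psi)^2-(\Phi^2+\Psi^2)$.

Thus $\mathcal P$ contains every polynomial that is positive on $\Xi$. Polynomials are dense in $C^k(\Xi)$, which proves the lemma. ∎

**2) The network.** Choose a closed ball $B'$ in the open simplex with $B\subset\operatorname{int}B'$. The map $x\mapsto\xi=x/x_0$ is a diffeomorphism from the open simplex onto $(0,\infty)^d$. Choose $\Xi$ to contain the image of $B'$ in its interior. Choose $K>d$ so that $Kx_i+f_i(x)>0$ whenever $\xi\in\Xi$.

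Given a rich family, Lemma 1 supplies $d$ circuits whose outputs $\Phi_i(\xi)$ approximate $(Kx_i+f_i(x))/x_0$. We choose them so that
$$\hat f_i(x)=x_0\Phi_i(x/x_0)-Kx_i$$
satisfies $\|\hat f-f\|_{C^k(B')}<\delta/2$.

The network has *sites* $0,\dots,d$, with masses $x_0,\dots,x_d$. It also has a *module* $g$ for each signal $T_g(p_g,q_g)$. A module has two entrances and a designated exit. Flows are routed as follows.

- Site $j\in[d]$ emits the flow $Kx_j$. Each circuit receives a portion $x_j$ as its $j$-th signal.
- Site $0$ sends the flow $q_gx_0$ to the second entrance of module $g$. The flow through the designated exit of $g$ is the corresponding signal.
- Each signal of circuit $i$ is divided, according to its weights, among the first entrances of later modules and site $i$.
- All remaining flows go to site $0$.

Suppose that each module turns inflows $(p,q)$ into the designated outflow $T_g(p,q)$. By homogeneity, the net flow into site $i\in[d]$ is then $\hat f_i(x)$.

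Below, sites and modules are sets of states. A flow is divided by dividing the corresponding transition rates.

**3) Reduction.** We use Fenichel's theorem for the system
$$\dot x=\varepsilon G(x,z,\varepsilon),\qquad\dot z=H(x,z,\varepsilon). \tag{4}$$

**Theorem 4** ([14, Theorem 9.1]; see also [15])**.** *Let $Z$ be smooth near $B'$, and let $G,H$ be smooth near $\{(x,Z(x),0):x\in B'\}$. Suppose that $H(x,Z(x),0)=0$ and that $\partial_zH(x,Z(x),0)$ is Hurwitz. Then there are $c,C>0$ such that the following hold for each small $r_0>0$ and all sufficiently small $\varepsilon>0$.*

*(i) System (4) has a locally invariant graph $z=Z_\varepsilon(x)$ over $B'$, and $Z_\varepsilon\to Z$ in $C^k$ as $\varepsilon\to0$.*

*(ii) An open neighborhood of the graph over $\operatorname{int}B'$ is continuously foliated by stable fibers. The fiber with base point $(x,Z_\varepsilon(x))$ is a graph over $\{z:\|z-Z_\varepsilon(x)\|<r_0\}$.*

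*(iii) A solution starting on a fiber stays within $Cr_0e^{-ct}$ of the solution through its base point, as long as the latter remains over $B'$.*

**Lemma 2.** *Consider decision problems indexed by small $\varepsilon>0$. Let $(x,z)$ be coordinates on the affine hull of $\mathcal X_{\mathcal M}$, where $x$ lists the masses of sites $1,\dots,d$. Suppose that there are a smooth $Z\ge0$ and a neighborhood $\mathcal O$ of its graph over $B'$, both independent of $\varepsilon$, such that:*

*(a) a point of $\mathcal O$ lies in $\operatorname{int}\mathcal X_{\mathcal M}$ exactly when $z>0$;*

*(b) after a linear change of time, (2) agrees on $\mathcal O\cap\mathcal X_{\mathcal M}$ with a system (4) satisfying the hypotheses of Theorem 4;*

*(c) $G(x,Z(x),0)=\hat f(x)$.*

*Then, for small $\varepsilon$, the dynamics $\delta$-emulate $f$ on $\mathcal X_{\mathcal M}$.*

*Proof.* Put $\tilde f(x)=G(x,Z_\varepsilon(x),\varepsilon)$. For small $\varepsilon$, this field is within $\delta$ of $f$ in $C^k(B)$. It therefore points into $B$, and the graph over $B$ is forward invariant under (4).

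Let $W$ consist of the points with $z>0$ on fibers based over $\operatorname{int}B$. Let $\pi$ give the $x$-coordinate of the base point. Then $W$ is open and $\pi$ is continuous. Since $Z_\varepsilon\to Z\ge0$, each of these fibers contains a point with $z>0$ once $\varepsilon$ is small. So $\pi$ is onto.

For small $r_0$, solutions of (4) from $W$ stay in $\mathcal O$. By uniqueness they coincide with the solutions of (2). Theorem 4(iii) gives the required estimate. ∎

### C. Proof of Theorem 2

Let $u$ always play the first action and $v$ the second. We may choose $P_u$ and $P_v$ freely, because the rewards $r_u=(I-\beta P_u)F_u$ and $r_v=(I-\beta P_v)F_v$ then give the payoffs in (i).

Measure rates in units of $\psi(A',A)>0$, so that $R_{\mathrm d}>2$. If a state holds masses $X$ of $u$ and $Y$ of $v$, the net revision flow from $v$ to $u$ is $h(X,Y)$. At the exceptional state it is $-\Delta_0h(X,Y)$, for a constant $\Delta_0>0$.

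**1) Modules.** Consider an ordinary state with inflows $p$ of $u$-players and $q$ of $v$-players, who leave at rates $a$ and $b$. Its equations are
$$\dot X=p-aX+h(X,Y),\qquad\dot Y=q-bY-h(X,Y).$$
Put $h_X=Y^2/(X+Y)^2$ and $h_Y=X^2/(X+Y)^2$. The Jacobian has trace $-(a-h_X)-(b+h_Y)$ and determinant $(a-h_X)(b+h_Y)+h_Xh_Y$. It is therefore Hurwitz whenever $a>h_X$.

A *mixer* has $a=2$, $b\in(0,1]$ and $p,q>0$. At a positive equilibrium, $X=(p+c)/2$ and $Y=(q-c)/b$, where $c=h(X,Y)$. This last equation is equivalent to
$$(p-c)(q-c)=b\,c\,(p+c).$$
The difference of the two sides has negative derivative and changes sign on $[0,\min(p,q)]$. So there is a unique root $c_b(p,q)$ inside this interval, and it is smooth and homogeneous. The Jacobian is Hurwitz because $h_X\le1<a$.

For $b=0$ and $p<q$, the root $c=p$ is simple. Hence $c_b\to p$ in $C^k$ on compact subsets of $\{0<p<q\}$ as $b\to0$. Also, $c_1=pq/(2p+q)$.

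A *converter* has $a=b=1/2$ and receives only a flow $q'>0$ of $v$-players. It has the equilibrium $X=Y=q'$, whose Jacobian is Hurwitz because $h_X=1/4$. Its outflow of $u$-players is $q'/2$.

We use two kinds of module. In both, the first entrance receives $u$-players, the second receives $v$-players, and the designated exit carries $u$-players.

- A single mixer has response $p+c_b$.
- A mixer whose $v$-outflow feeds a converter has response $(q-c_b)/2$, taken from the converter.

These responses satisfy (R1) with $\theta=1$, $\kappa=1/2$, $\gamma=2$ and $\alpha=0$. The response $p+c_1$ satisfies (R2).

**2) Assembly.** Take the network of Appendix B for this family. Each site is a single state, and site $0$ is the exceptional state. Sites $j\in[d]$ emit only $u$-players, and site $0$ emits only $v$-players.

Multiply all emission rates of sites by $\varepsilon$. Then add $\varepsilon^2$ to the rate between every two distinct states, under both actions. Total exit rates are at most $2+O(\varepsilon)<R_{\mathrm d}$, so all transition probabilities are positive.

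Let $z$ list, each divided by $\varepsilon$, the masses in modules, the masses $\mu[i,v]=\varepsilon Y_i$ for $i\in[d]$, and $\mu[0,u]=\varepsilon X_0$. The remaining masses are $\mu[i,u]=x_i-\varepsilon Y_i$ and $\mu[0,v]=x_0-O(\varepsilon)$. This gives (a).

Since $h$ is homogeneous, the equations have the form (4). They are smooth up to $\varepsilon=0$ wherever the scaled module masses are positive. At $\varepsilon=0$, the $z$-equations are the module equations together with
$$\dot Y_i=-Y_i,\qquad\dot X_0=w-\Delta_0X_0,$$
where $w$ is the flow of $u$-players into site $0$.

Solving these equations in circuit order gives a smooth equilibrium $Z(x)\ge0$. Its Jacobian is block triangular with Hurwitz blocks, which gives (b). Revisions do not change site masses, so $G(x,Z(x),0)$ is the net flow $\hat f(x)$. This gives (c), and Lemma 2 applies. ∎

### D. Proof of Theorem 3

**1) Scaling.** Let $n=2^{|\mathcal S|}$ and $\chi=2/(n\tau'(0))$. We will specify nominal generators $\hat Q_u$ and numbers $\lambda_s\ge\varepsilon$, all polynomial in $\varepsilon$. Set
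$$Q_u=\varepsilon^2\hat Q_u,\qquad r(s,+)=0,\qquad r(s,-)=-\varepsilon^2\chi(1-\beta)\lambda_s .$$
Then $F_u=\big((1-\beta)I-\varepsilon^2\beta\hat Q_u/R_{\mathrm d}\big)^{-1}r_u$. Let $y_s$ be the fraction of players in $s$ whose policy plays $-$ there. Expanding in $\varepsilon$ gives
$$F^s_u-\bar F^s=\varepsilon^2\chi\Big(\lambda_s\big(y_s-\mathbf 1\{u(s)=-\}\big)+O(\varepsilon^2)\Big).$$

Suppose that $y_s$ stays in a compact subset of $(0,1)$. Since $\lambda_s\ge\varepsilon$, this excess payoff is positive exactly when $u(s)=+$, provided $\varepsilon$ is small. In the time variable $\varepsilon^2t$, the rate of switching to such a policy is $2\lambda_sy_s/n+O(\varepsilon^2)$. This rate is smooth in $\varepsilon$ and in $\mu[s,\cdot]/m_s$. The rate of switching to any other policy is zero.

At $\varepsilon=0$, the revision term in state $s$ is therefore
$$\lambda_sy_s\,\big(m_sU_s-\mu[s,\cdot]\big), \tag{5}$$
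where $U_s$ is uniform on $\{u:u(s)=+\}$. In words, each player in $s$ *resets* at rate $\lambda_sy_s$. A reset makes the entry at $s$ equal to $+$ and redraws all other entries by fair coins.

Steps 2–4 analyze this limit.

**2) Sites.** A site consists of two states with $\lambda_s=6$. Under either action, a player moves to the partner state at nominal rate $1$. In an isolated site, the difference between the two state masses decays at rate $2$.

Suppose the two masses are equal. Let $y_1,y_2$ be as above, and let $w_1,w_2$ be the fractions in the two states whose policy plays $-$ at the partner state. By (5),
$$\dot y_1=w_2-y_1-6y_1^2,\qquad\dot w_1=y_2-w_1+6y_1\big(\tfrac12-w_1\big),$$
and likewise with the indices exchanged.

There is an equilibrium with $y_1=y_2=1/6$ and $w_1=w_2=1/3$. On symmetric and antisymmetric perturbations, its Jacobian acts as
$$\begin{pmatrix}-3&1\\2&-2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-3&-1\\0&-2\end{pmatrix},$$
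respectively. Both are Hurwitz.

Thus the two state masses and the four masses counted by $y_1,y_2,w_1,w_2$ obey a closed system. For each positive total mass, it has an equilibrium with Hurwitz Jacobian.

**3) Modules.** A module consists of a *reactor* and a *sorter*, and has a small parameter $\eta>0$. Its nominal rates are as follows.

| State | $\lambda_s$ | Action $+$ | Action $-$ |
|---|---|---|---|
| Reactor | $3$ | to the sorter at rate $1$; *slow exit* at rate $\eta$ | exit at rate $2$ |
| Sorter | $\varepsilon$ | to the reactor at rate $1$ | exit at rate $1$ |

The flow $p$ enters the reactor, and $q$ enters the sorter. Label a policy by its pair of entries at the reactor and the sorter. Assume for now that each inflow is uniform over the four labels.

In the reactor, let $Y$, $N$ and $M$ be the masses with labels $(-,\cdot)$, $(+,-)$ and $(+,+)$. In the sorter, let $Y'$, $N'$ and $M'$ be the masses with labels $(-,+)$, $(\cdot,-)$ and $(+,+)$.

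At $\varepsilon=0$, resets occur only in the reactor, at rate $\nu=3Y/(Y+N+M)$. The equations are
$$\begin{aligned}
\dot Y&=\tfrac p2+Y'-(2+\nu)Y, &\dot Y'&=\tfrac q4-Y',\\
\dot N&=\tfrac p4+\tfrac32Y-(1+\eta+\nu)N, &\dot N'&=\tfrac q2+N-N',\\
\dot M&=\tfrac p4+\tfrac32Y+M'-(1+\eta+\nu)M,\quad &\dot M'&=\tfrac q4+M-M'.
\end{aligned}$$

*Equilibrium.* Put $V=\eta M$, and note that $\nu M=3Y-\nu(Y+N)$. After eliminating the sorter, the equilibrium equations are
$$Y=\frac{2p+q}{4(2+\nu)},\qquad N=\frac{p/4+3Y/2}{1+\eta+\nu},\qquad V=\frac{p+q}4-\frac32Y+\nu(Y+N),$$
with $\nu=3\eta Y/(V+\eta(Y+N))$. For $0<2p<q$ and $\eta=0$, they are triangular and have the positive solution
$$Y_0=\frac{2p+q}8,\qquad N_0=\frac p4+\frac32Y_0,\qquad V_0=\frac{q-2p}{16}.$$
Fix a compact range of ratios $p/q$ in $(0,1/2)$. By the implicit function theorem, the solution continues to small $\eta>0$. It is positive, smooth in $(p,q,\eta)$, and homogeneous in $(p,q)$.

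*Stability.* Since $M$ has order $1/\eta$, the derivatives of $\nu Y$, $\nu N$ and $\nu M$ with respect to $M$ are $O(\eta^2)$. Up to an $O(\eta^2)$ error, the Jacobian is therefore block triangular, and it converges as $\eta\to0$.

The block for $(Y',Y,N,N')$ tends to a triangular matrix with diagonal $(-1,-2,-1,-1)$. The block for $(M,M')$ is
$$\begin{pmatrix}-1-\eta&1\\1&-1\end{pmatrix}.$$
The limiting Jacobian thus has five negative eigenvalues and a simple eigenvalue zero. The latter perturbs to $-\eta/2+O(\eta^2)$. So the Jacobian is Hurwitz for small $\eta$, uniformly on the chosen range.

*Responses.* The flow through the slow exit is
$$T^-=V+\eta N=V_0+\eta\Big[N_0+\frac{3Y_0}{V_0}\Big(\frac74Y_0+N_0\Big)\Big]+O(\eta^2).$$
The other two exits together carry $T^+=p+q-T^-$. Either flow may be designated. Let $\mathcal T$ consist of these responses, on cones where the equilibrium has a Hurwitz Jacobian.

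As $\eta\to0$,
$$T^-\to\tfrac1{16}(q-2p),\qquad T^+\to\tfrac98p+\tfrac{15}{16}q,$$
so (R1) holds. The bracket in $T^-$ is unbounded as $p\uparrow q/2$, so its second $p$-derivative is nonzero somewhere. The expansion is smooth in $(p,q,\eta)$, and hence (R2) holds at that point for small $\eta$.

**4) Full policy distributions.** Consider one block: a site with fixed total mass, or a module with fixed inflows as in Step 3. By (5), its masses satisfy
$$\dot\mu=L\mu+J.$$
The matrix $L$ describes moves, exits and the removal of resetting players. The vector $J\ge0$ collects the inflows and the reinsertions $\lambda_sy_sm_sU_s$. Both depend on $\mu$ only through the aggregate masses of Step 2 or 3, which are linear in $\mu$ and obey a closed system.

At the aggregate equilibrium, $L$ is Hurwitz, because every player eventually exits or resets. A solution starting with the equilibrium aggregates keeps them, and so converges to $\mu^*=-L^{-1}J\ge0$. Hence $\mu^*$ is an equilibrium with those aggregates.

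The Jacobian at $\mu^*$ preserves the subspace on which the aggregates vanish, and it equals $L$ there. On the quotient it induces the aggregate Jacobian. It is therefore Hurwitz.

Now flip the entry of every policy at one state outside the block. This operation commutes with $L$ and fixes the reinsertions. If it fixes the inflows, then it fixes $\mu^*$ and all outflows.

Isolated sites have no inflows. By induction in circuit order, the inflows of each module are thus invariant under flips at both of its own states. This justifies the assumption in Step 3.

**5) Assembly.** Take the network of Appendix B for $\mathcal T$. This fixes $\mathcal S$ and the parameters $\eta$. A site emits from both of its states under both actions, at $\varepsilon$ times the network rates. Arrivals enter its first state. Add $\varepsilon^2$ to every nominal rate between distinct states. For small $\varepsilon$, all transition probabilities are positive.

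Let $z$ list the module masses $\mu[s,u]/\varepsilon$ and the site masses $\mu[s,u]$, with one entry omitted per site. The omitted entry is the mass of the all-plus policy in the first state, and it is determined by $(x,z)$.

At $\varepsilon=0$, the sites are isolated and have masses $x_0,\dots,x_d$. Step 4 gives a smooth equilibrium $Z(x)\ge0$. The omitted entries are positive there, because they receive reinsertions. This gives (a).

Every state has positive mass in these coordinates, and $y_s\in(0,1)$, uniformly for $x\in B'$. Step 1 therefore applies on a fixed neighborhood of the graph and gives a smooth system (4). With sites ordered first and modules in circuit order, $\partial_zH$ is block triangular with Hurwitz blocks. This gives (b).

Finally, revisions preserve site masses exactly, so $G(x,Z(x),0)=\hat f(x)$. This gives (c), and Lemma 2 applies. ∎

### E. Proof of Proposition 1

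At a rest point, each policy that is present has positive mass in every state. Two rest points carry a single policy. At either one, the linearized equations for the absent policy have nonnegative off-diagonal entries and a diagonal entry $5-4>0$. They therefore have a positive eigenvalue.

At a rest point carrying both policies, the flow $J=4X_s+bY_s$ is independent of $s$. Put $y_s=4X_s/J\in(0,1)$. Then (3) gives
$$1-y_{s-1}=y_s-C(y_s),\qquad C(y)=\frac{5y(1-y)}{by+4(1-y)}.$$
Since $C(y)/y$ is decreasing, $y-C(y)$ is strictly increasing where it is positive. So $y_s$ is a strictly decreasing function of $y_{s-1}$, and the periodic sequence $(y_s)$ has period at most two.

Suppose that it takes two values $y\ne y'$. Then $C(y)=C(y')=c$, where $c=y+y'-1>0$. Both values solve
$$5y^2-\big(5+c(4-b)\big)y+4c=0,$$
so $y+y'=1+c(4-b)/5$. This contradicts $y+y'=1+c$.

The rest point is therefore the same in all states. Its slow fraction $\ell=Y_s/(X_s+Y_s)$ is the unique root in $(0,1)$ of $(1-\ell)(5\ell-4)+b\ell=0$. In particular, $\ell\to4/5$ as $b\to0$.

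Let $\zeta=e^{i\pi/3}$. On perturbations proportional to $\zeta^{-s}$, the Jacobian acts as
$$\begin{pmatrix}5\ell^2-4&5(1-\ell)^2+b\zeta\\4\zeta-5\ell^2&-5(1-\ell)^2-b\end{pmatrix}.$$
As $b\to0$, its characteristic polynomial tends to $z^2+z+E$, with $E=\tfrac45(1-\zeta)$. Such a polynomial has a root with positive real part if $(\operatorname{Im}E)^2>\operatorname{Re}E$. Here this inequality reads $12/25>2/5$.

For small $b$, all three rest points thus have an unstable eigenvalue, and the field is smooth near each of them. By the center-stable manifold theorem, the points converging to them form a null set. ∎

## References

[1] L. Pedroso, A. Agazzi, W. P. M. H. Heemels and M. Salazar, "Evolutionary analysis of continuous-time finite-state mean field games with discounted payoffs," arXiv:2511.07655, 2025.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

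[3] K. H. Schlag, "Why imitate, and if so, how?" *J. Econ. Theory*, vol. 78, 1998.

[4] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[5] G. P. Andrade, R. Frongillo and G. Piliouras, "Learning in matrix games can be arbitrarily complex," arXiv:2103.03405, 2021.

[6] R. Bürger, "A survey on migration-selection models in population genetics," arXiv:1309.2576, 2013.

[7] J. Blath, B. Le Duigou and A. Tóbiás, "The interplay of selection and dormancy in a Moran model can lead to coexistence of types," arXiv:2602.24106, 2026.

[8] "Coarse learning in Markov decision problems," arXiv:2612.17088, 2026.

[9] P. Poláčik, "High-dimensional ω-limit sets and chaos in scalar parabolic equations," *J. Differential Equations*, vol. 119, 1995.

[10] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, 1993.

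[11] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[12] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[13] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[14] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[15] C. K. R. T. Jones, "Geometric singular perturbation theory," in *Dynamical Systems*, Lecture Notes in Mathematics 1609. Springer, 1995.
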